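# WHEN A LOAD-BALANCING UPDATE REVIVES DEAD EXPERTS: GLOBAL DYNAMICS OF SWITCH ROUTING

Claude

*Autonomous unpublished manuscript*

## Abstract

The Switch auxiliary loss $L_{\rm sw}=N\sum_i f_iP_i$ is smallest when about half of the $N$ experts are unused. Training does not descend this function, because it treats the hard loads $f$ as constants when differentiating. We determine where the resulting flow goes. With independent token logits and top-$k$ routing, the hard load decreases in majorization order and converges to uniform from every initialization. Under an arbitrary bounded task gradient, it approaches an explicit permutohedron that cannot be reduced in general. The smallest top-1 loss sustainable inside a routing cell is $1$ without a task gradient, $N/(2N-2)$ with one, and $(4+o(1))/N$ once a router z-loss is added. For linear routers whose features share a sufficiently dominant direction, the Switch update reaches exact balance in finite time and nearly solves the balanced assignment problem. Some condition on the features is necessary: for every load vector, there is a batch on which the Switch update alone drives a nearly balanced linear router close to that load and keeps it there.

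## 1 Introduction

A mixture-of-experts layer saves computation by sending each token to $k$ of its $N$ experts, and the saving depends on sharing the work evenly. The standard way to encourage this is to add a multiple of

$$L_{\rm sw}=N\langle f,P\rangle \tag{1}$$

to the training objective (Fedus et al., 2022). Here $f$ is the vector of hard loads and $P$ is the mean softmax gate.

Recent work has removed the usual justification for this choice. Anonymous (2027) proves that, for $k=1$ and $N\ge3$, the infimum of (1) is $N/\lfloor (N+1)^2/4\rfloor$, and that near-minimizers leave about half the experts nearly idle. Tao et al. (2026) report a training run in which the loss improves while imbalance grows, which they call token gerrymandering. Neither work determines which routers training reaches, and both say so. Ordinary descent arguments do not apply, because the update is not the gradient of any continuous function (Anonymous, 2027, Theorem E.1).

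We show that the update has Lyapunov functions even though it has no potential. Give each token its own logits $z$, and write $Z=\sum_i e^{z_i}$. Up to a constant factor, the Switch flow satisfies

$$\frac{d}{dt}\left(e^{-z_i}-e^{-z_j}\right)=\frac{f_i-f_j}{Z}.$$

So a token can pass from expert $i$ to expert $j$ only if $i$ is at least as loaded as $j$. Started near the half-dead minimizers, the flow revives every expert, and the loss *rises* from about $4/N$ to $1$.

Persistent imbalance must therefore come from other gradients or from shared parameters. We analyze both.

**Contributions.**

1. **Global convergence.** With independent logits, the Switch flow balances top-$k$ routing monotonically for every token distribution. We give a sharp attracting set under arbitrary bounded task gradients (Section 3).
2. **The smallest sustainable loss.** We compute how low the loss can stay once assignments stop changing. Values of order $1/N$ require both a task gradient and a z-loss (Section 4).
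3. **Linear routers.** A dominant feature direction gives exact balance, and a bound independent of $N$ when a task gradient is present (Section 5). On general features, the update can produce any load (Section 6).

## 2 Setup

Let $1\le k<N$, let $\Delta_N$ be the probability simplex, and put $u=\mathbf 1/N$. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{osc}a=\max_i a_i-\min_i a_i$. Tokens $x$ range over a probability space with expectation $\mathbb E$. A *finite batch* is the uniform distribution on $T$ tokens. A token with logits $z$ has gate $p_i=e^{z_i}/Z$ and softmax Jacobian $J(p)=\operatorname{diag}(p)-pp^\top$.

A *selection* for $z$ is a maximizer of $\langle s,z\rangle$ over

$$\mathcal S=\Big\{s\in[0,1/k]^N:\ \sum_i s_i=1\Big\}.$$

Without ties, it is the top-$k$ indicator divided by $k$. At a tie, the token may be split. Selections are characterized by

$$s_i>0\ \text{ and }\ s_j<1/k\quad\Longrightarrow\quad z_i\ge z_j. \tag{2}$$

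The hard and soft marginals are $f=\mathbb E s$ and $P=\mathbb Ep$.

Sections 3–4 treat the logits of different tokens as independent parameters, as in the unrestricted model of Anonymous (2027). With Switch coefficient $\alpha>0$ and z-loss $\beta(\log Z)^2$, where $\beta\ge0$ (Zoph et al., 2022), each token follows

$$\dot z=-J(p)\,(\alpha Nf+r)-2\beta(\log Z)\,p. \tag{3}$$

The vector $r=r(x,t)$ is the derivative of the task loss with respect to the token's gate. We assume only that $\operatorname{osc}r\le G$, so the experts may be learning at the same time. If $\beta>0$, we assume that $\log Z$ is bounded over tokens at time zero.

A *solution* is a jointly measurable triple $(z,s,r)$ in which $s(x,t)$ is a selection for $z(x,t)$, and each $z(x,\cdot)$ is absolutely continuous and satisfies (3) almost everywhere. Statements about $f(t)$ ignore a null set of times.

Splitting ties is the usual convention for discontinuous flows (Filippov, 1988). It records the time average of rapid switching. On a finite batch, gradient descent with any tie rule has subsequential limits as the step size vanishes, and these limits are solutions. Indeed, the paths are locally equi-Lipschitz, (3) is affine in $(f,r)$, and weak limits of selections are selections. If $r=0$ and the initial logits have a density, all tokens follow one flow of diffeomorphisms, so ties have probability zero at every time.

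## 3 Global convergence

Set $\delta=G/(\alpha N)$ and define the permutohedron

$$\Pi_\delta=\Big\{u+\tfrac12\sum_{i<j}\theta_{ij}(e_i-e_j):\ |\theta_{ij}|\le\delta\Big\}.$$

Its vertices are the vectors with mean $1/N$ whose sorted entries rise in steps of $\delta$. Let $\pi(f)$ be the Euclidean projection onto $\Pi_\delta$, and call $v(f)=f-\pi(f)$ the *residual*. When $G=0$, it is $f-u$.

For vectors with equal sums, $v$ majorizes $v'$ exactly when $\sum_i\phi(v_i')\le\sum_i\phi(v_i)$ for every smooth convex $\phi$ (Marshall et al., 2011).

**Theorem 3.1 (Global convergence).** *Every solution of (3) has the following properties.*

1. *The residual $v(f(t))$ is nonincreasing in majorization order and tends to zero.*
2. *If $f(t)$ converges to $f^\infty$, then $\operatorname{osc}f^\infty\le\delta$. In particular, the limit has no dead expert when $\alpha>G$.*
3. *If $G=0$, then $f(t)$ decreases in majorization order to $u$. On a finite batch, $f(t)=u$ after finite time.*

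Thus, without a task gradient, the largest load never rises and the smallest never falls.

Both task-dependent bounds are sharp. For $k=1$, $\beta=0$ and $\delta\le4/N^3$, each vertex of $\Pi_\delta$ lies on a periodic solution (Appendix A.3). Hence no smaller closed convex set attracts all solutions. Section 4.2 shows that the constant in part 2 cannot be lowered.

### 3.1 Inverse coordinates

**Lemma 3.2.** *Put $y_i=e^{-z_i}$ and $c=\alpha Nf+r$. For every token,*

$$\frac{d}{dt}(y_i-y_j)=\frac{c_i-c_j}{Z},\qquad \inf_t Z>0,\qquad \int_0^\infty\frac{dt}{Z}=\infty. \tag{4}$$

*The function $\log Z$ is Lipschitz in time, uniformly over tokens. If $\beta>0$, it is bounded. If $\beta=0$, then $\sum_i z_i$ is constant.*

*Proof.* Write $a_i=c_i-\langle c,p\rangle+2\beta\log Z$, so that $\dot z_i=-p_ia_i$. Since $y_ip_i=1/Z$,

$$\dot y_i=\frac{a_i}{Z},\qquad \frac{d}{dt}\log Z=-\sum_i p_i^2a_i .$$

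The first identity in (4) follows. Also $|c_i-\langle c,p\rangle|\le M:=\alpha N+G$.

If $\beta>0$, then $|\log Z|$ decreases whenever it exceeds $M/(2\beta)$. It is therefore bounded, which gives the remaining claims in this case.

If $\beta=0$, then $|a_i|\le M$ and $\sum_i\dot z_i=0$. The arithmetic–geometric mean inequality bounds $Z$ below. Suppose $\int dt/Z$ were finite. Then every $y_i$ would be bounded, so the logits would be bounded below. Their sum is constant, so they would also be bounded above. Then $Z$ would be bounded, a contradiction. ∎

### 3.2 Monotonicity across routing boundaries

The next lemma is proved in Appendix A.1.

**Lemma 3.3.** *The residual satisfies $v_j-v_i\le(f_j-f_i-\delta)_+$. For smooth convex $\phi$, the function $\Phi(f)=\sum_i\phi(v_i(f))$ is continuously differentiable, with $\partial_i\Phi=\phi'(v_i)$.*

The load may jump, so we average it over a short window:

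$$\bar f(t)=\frac1\ell\int_t^{t+\ell}f(\tau)\,d\tau,\qquad 0<\ell\le1.$$

Fix a token. Write $s(t+\ell)-s(t)$ as a nonnegative combination of transfers $e_j-e_i$, where coordinate $i$ decreases and coordinate $j$ increases. The total weight is $\frac12\|s(t+\ell)-s(t)\|_1$.

For each transfer, (2) gives $y_i\le y_j$ at time $t$ and $y_i\ge y_j$ at time $t+\ell$. By (4),

$$0\le\int_t^{t+\ell}\big(f_i(\tau)-f_j(\tau)+\delta\big)\frac{Z(t)}{Z(\tau)}\,d\tau .$$

The ratio is $1+O(\ell)$, uniformly over tokens. Hence $\bar f_j-\bar f_i\le\delta+O(\ell)$. Lemma 3.3 then gives $\partial_j\Phi(\bar f)-\partial_i\Phi(\bar f)\le C\ell$. Summing over transfers and tokens, for almost every $t$,

$$\frac{d}{dt}\Phi(\bar f)=\frac1\ell\,\mathbb E\big\langle\nabla\Phi(\bar f),\,s(t+\ell)-s(t)\big\rangle\le C\,\mathbb E\|s(t+\ell)-s(t)\|_1 .$$

Translation is continuous in $L^1$, so the integral of the right side over any bounded interval vanishes as $\ell\downarrow0$. Therefore

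$$\Phi(\bar f(t'))\le\Phi(\bar f(t))+o(1), \tag{5}$$

uniformly over $t\le t'$ in a bounded interval. At Lebesgue points of $f$, this gives $\Phi(f(t'))\le\Phi(f(t))$, which is the claimed monotonicity.

### 3.3 The residual vanishes

We first show that the residual converges. Its entries lie in $[-1,1]$. Apply monotonicity to $\phi(a)=(1+a)^m$ for $m=1,\dots,N$. These power sums converge, and they determine a vector up to permutation. Let $\mathcal V$ be the finite set of vectors with the limiting power sums.

Choose $\eta$ so small that the $\eta$-balls around points of $\mathcal V$ are disjoint. By compactness, every vector in $[-1,1]^N$ whose power sums are close enough to the limits lies in one of these balls. Take late Lebesgue points $t<t'$. For small $\ell$, (5) traps the power sums of $v(\bar f(\tau))$ near their limits for all $\tau\in[t,t']$. This path is continuous, so it stays in one ball. Letting $\ell\downarrow0$ gives $\|v(f(t))-v(f(t'))\|\le2\eta$. Hence $v(f(t))$ has a limit $v^\infty$.

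Next, there are no $i,j$ and $\gamma>0$ such that

$$f_i(t)-f_j(t)\ge\delta+\gamma\quad\text{for all large }t. \tag{6}$$

Otherwise (4) gives $y_i-y_j\to\infty$ for every token. By (2), each token eventually has $s_i\le s_j$. Dominated convergence then gives $\limsup(f_i-f_j)\le0$, contradicting (6).

If $v_i^\infty>v_j^\infty$, Lemma 3.3 implies (6). So $v^\infty$ is constant, and it is zero because its entries sum to zero. This proves part 1. The impossibility of (6) also proves part 2. Part 3 is the case $\delta=0$, with the finite-time statement proved in Appendix A.2. ∎

## 4 The smallest sustainable loss

A task gradient can hold an unbalanced assignment in place while the soft probabilities keep moving. We now ask how far the loss can fall in this way.

Let $k=1$, and let $r$ vanish off the selected expert, as it does when the layer outputs $p_aE_a(x)$. Call a finite-batch solution *settled* if every token keeps the same strict winner for all $t\ge0$ and has pairwise distinct logits at time zero. The second condition removes only a null set from each routing cell.

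**Theorem 4.1 (Sharp sustainable loss).** *Fix $N\ge3$, $\alpha>0$ and $\beta\ge0$. Over all finite batches and settled solutions,*

$$\inf\ \liminf_{t\to\infty}L_{\rm sw}=\begin{cases}1,&\text{with no task gradient},\\[2pt] \dfrac{N}{2N-2},&\text{with bounded task gradients and }\beta=0,\\[8pt] \dfrac{N}{\lfloor (N+1)^2/4\rfloor},&\text{with bounded task gradients and }\beta>0.\end{cases}$$

*The last two values are approached with a least-squares task, from open sets of initial logits. The constructions have one and $\lfloor N/2\rfloor$ dead experts, respectively.*

The first case follows from Theorem 3.1, which forces $f=u$.

For the other cases, suppose a token selects neither $i$ nor $j$, and $f_i>f_j$. Lemma 3.2 gives $y_i\to\infty$, and so

$$p_i=\frac1{y_iZ}\longrightarrow0. \tag{7}$$

Thus each token's unselected soft mass collects on its least-loaded unselected experts. This is a dynamical source of negative hard–soft correlation.

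### 4.1 Lower bounds

For $\beta>0$, we use Theorem 4.1 of Anonymous (2027): every top-1 router with $N\ge3$ has $L_{\rm sw}\ge N/\lfloor(N+1)^2/4\rfloor$.

Let $\beta=0$ and $m=\min_i f_i$. Consider a token with winner $a$ whose unselected experts do not all have the same load. Some $y_i$ diverges, so conservation of $\sum_i z_i$ forces $Z\to\infty$. For two unselected experts $j,j'$, the difference $y_j-y_{j'}$ either diverges or is a nonzero constant. Hence

$$\min(p_j,p_{j'})\le\frac1{Z\,|y_j-y_{j'}|}\longrightarrow0.$$

Only the winner and the runner-up retain mass. Thus $\liminf p_a\ge1/2$, and

$$\liminf\,\langle f,p\rangle\ge\frac{f_a+m}{2}. \tag{8}$$

Inequality (8) also holds trivially when $f_a=m$. If it holds for every token, then

$$\liminf L_{\rm sw}\ge\frac N2\big(\|f\|^2+m\big)\ge\frac N2\Big(\frac{(1-m)^2}{N-1}+m\Big)\ge\frac N{2N-2}.$$

In the only remaining case, one expert has load $\theta>1/N$ and all others have equal loads. Tokens sent to that expert have $\langle f,p\rangle\ge1/N$, since $p_a\ge1/N$. All other tokens have $\langle f,p\rangle\ge(1-\theta)/(N-1)$. Therefore $L_{\rm sw}\ge\theta+(1-\theta)^2\ge3/4\ge N/(2N-2)$.

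### 4.2 The extremal construction

Take $n=N-1$ if $\beta=0$, and $n=\lceil N/2\rceil$ if $\beta>0$. Use $n$ tokens, with token $a$ assigned to expert $a$, and let $D=\{n+1,\dots,N\}$. Fix $q$ with $1/(|D|+1)<q<1$, and put $\lambda=\alpha N/n$.

Let every expert output $1$, and use the task loss $\frac12(p_a-q-\lambda)^2$. While the assignments persist, token $a$ has

$$c_a=p_a-q,\qquad c_j=0\ \ (j\in D),\qquad c_i=\lambda\ \ (i\le n,\ i\ne a).$$

Start with distinct logits such that $|\log Z|<1$, $z_a>z_j>z_i$ for $i,j$ as above, and $|y_j-y_{j'}|<\eta$ on $D$. Appendix B shows that, for small $\eta$, the solution is settled and $p_a\to q$. By (7), $L_{\rm sw}\to Nq/n$. Letting $q\downarrow1/(N-n+1)$ gives both values in Theorem 4.1. ∎

This open set contains arbitrarily confident gates. With a z-loss, the Switch loss can therefore fall from about $2$ to about $4/N$ while no token changes expert. In this example $\operatorname{osc}r\to\alpha N/n$ and $\operatorname{osc}f=1/n$. Restarting at late times shows that part 2 of Theorem 3.1 is sharp.

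## 5 Linear routers with a dominant direction

Now let $z_x=Wh_x$ on a finite batch with fixed features $h_x\in\mathbb R^d$. The flow is

$$\dot W=-\mathbb E\big[(\alpha NJ(p)f+g)\,h^\top\big], \tag{9}$$

with solutions defined as in Section 2. The vector $g$ collects all other logit gradients, and we assume $|g_i|\le Gp_i$. This covers the task gradient $J(p)r$, and also a z-loss with bounded $\log Z$.

Transformer hidden states often share a strong common direction (Wang et al., 2026). To measure it, write

$$\langle h_x,h_{x'}\rangle=\kappa_x\kappa_{x'}(1+\eta_{xx'}),\qquad 1\le\kappa_x\le\Lambda,\qquad \varepsilon=\max_x\mathbb E_{x'}|\eta_{xx'}|.$$

A common positive factor in the Gram matrix is absorbed into time.

**Theorem 5.1 (Balance for linear routers).** *The following hold for every solution of (9), with constants independent of $N,k,T$ and $d$.*

1. *Suppose $g=0$, $k\le N/2$, and $\operatorname{osc}z_x(0)\le R$ for all $x$. There is $C=C(R,\Lambda)$ such that, if $\varepsilon N\log(2T)\le1/C$, then after finite time $W$ is constant and $f=u$. Among balanced assignments, the final selection maximizes $\mathbb E\langle s,z(0)/\kappa\rangle$ up to an additive error $C\varepsilon N\log(2T)$.*
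2. *For general $g$ and $k$, suppose $\operatorname{osc}z_x\le B$ throughout $[0,t]$. There is $C=C(B,\Lambda)$ such that, if $\varepsilon\le1/C$, then*

$$\frac1t\int_0^t N\|f-u\|^2\,d\tau\le C\Big[\Big(\varepsilon+\frac G\alpha\Big)^2+\frac N{\alpha t}\Big].$$

The integrand in part 2 is the squared coefficient of variation of the loads. Part 1 assumes nothing about the trajectory and needs no margin or density condition.

For example, take $h_x=m+\xi_x$ with $\|m\|^2=d$ and independent standard Gaussian $\xi_x$. If $\log T\le d$, standard tail bounds give $\varepsilon=O(\sqrt{\log T/d}+1/T)$ with high probability. Part 1 then applies when $d\gtrsim N^2\log^3T$ and $T\gtrsim N\log T$, so the batch may be far larger than the number of router parameters. If the final rows of $W$ are distinct, at most $\binom N2(d-1)$ of these tokens are tied.

### 5.1 The assignment gap

Put $\tilde z_x=z_x/\kappa_x$, which has the same selections as $z_x$. Our Lyapunov function is the score lost by imposing balance:

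$$\Gamma=\max_{s_x\in\mathcal S}\mathbb E\langle s,\tilde z\rangle-\max_{s_x\in\mathcal S,\ \mathbb Es=u}\mathbb E\langle s,\tilde z\rangle\ \ge0 .$$

From now on, $v=f-u$. Appendix C.1 proves the following lemma.

**Lemma 5.2.** *Let $s$ be a selection with load $f$, and suppose $\operatorname{osc}\tilde z_x\le B$ for all $x$. Then $\Gamma\le B\|v\|_1/2\le B$. Some maximizer $s^*$ of the balanced problem satisfies*

$$\mathbb E|s_i-s_i^*|\le\min\{v_i+2/N,\ \|v\|_1\}\quad\text{for every }i.$$

Both maxima in $\Gamma$ are locally Lipschitz in time. Wherever they and $\tilde z$ are differentiable, their derivatives can be computed at any maximizer. Thus $\dot\Gamma=\mathbb E\langle s-s^*,\dot{\tilde z}\rangle$ almost everywhere.

### 5.2 The dissipation inequality

Rescale time so that $\alpha=1$, replacing $G$ by $G/\alpha$. Put $\psi_x=\kappa_x(NJ(p_x)f+g_x)$. Then

$$\tilde z_x=\tilde z_x(0)+b+\zeta_x,\qquad \dot b=-\mathbb E\psi,\qquad \dot\zeta_x=-\mathbb E_{x'}[\eta_{xx'}\psi_{x'}], \tag{10}$$

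with $b(0)=\zeta_x(0)=0$. The update is a shared expert bias plus an error.

While $\operatorname{osc}z_x\le B$, all gate entries lie in $[e^{-B}/N,\,e^B/N]$. Hence

$$|\psi_{x,i}|\le a_i:=\Lambda e^B\Big(|v_i|+\frac{e^B\|v\|}{\sqrt N}+\frac GN\Big),\qquad \|a\|\le C_0\Big(\|v\|+\frac G{\sqrt N}\Big),$$

where $C_0=2\Lambda e^{2B}$. In particular, $|\dot\zeta_{x,i}|\le\varepsilon a_i$. Moreover,

$$\langle v,J(p)f\rangle=\min_\lambda\sum_ip_i(v_i-\lambda)^2\ge\frac{e^{-B}}N\|v\|^2 .$$

Now $\dot\Gamma=\langle v,\dot b\rangle+\mathbb E\langle s-s^*,\dot\zeta\rangle$. Lemma 5.2 and Cauchy–Schwarz give

$$\dot\Gamma\le-e^{-B}\|v\|^2+\frac{C_0G}{\sqrt N}\|v\|+\varepsilon C_0\Big(\|v\|+\frac G{\sqrt N}\Big)\min\Big\{\|v\|+\frac2{\sqrt N},\ N\|v\|\Big\}. \tag{11}$$

Use the first entry of the minimum, and take $\varepsilon C_0\le e^{-B}/4$. Young's inequality gives

$$N\dot\Gamma\le-\tfrac12e^{-B}N\|v\|^2+C(\varepsilon+G)^2 .$$

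Integrating and using $0\le\Gamma\le B$ proves part 2.

For part 1, the second entry of the minimum makes the error quadratic in $v$. Appendix C.2 uses this to bound the total movement of the logits, and shows that their range stays bounded.

## 6 Linear routers can reach any load

Without a condition on the features, the regularizer itself can create the imbalance.

**Theorem 6.1 (Every load is reachable).** *Let $k=1$, $g=0$, $N\ge2$, $f^*\in\Delta_N$ and $\epsilon>0$. There are a finite batch in $\mathbb R^N$ and a nonempty open set of initial weights such that every solution of (9) from that set satisfies*

$$\|f(0)-u\|<\epsilon,\qquad \|f(t)-f^*\|<\epsilon\ \text{ for all large }t,\qquad |L_{\rm sw}(t)-1|<\epsilon\ \text{ for all }t.$$

Taking $f^*=e_1$ gives almost complete collapse onto one expert, caused by the Switch update alone and nearly invisible in the loss. The half-dead loads can be approached in the same way.

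The construction uses two groups of tokens. A small group supplies nearly all the gradient. The rest have almost uniform gates and determine the load. The main step is to make the unbalanced state stable. Write $F_f(z)=\langle f,\operatorname{softmax}(z)\rangle$ and $H=\mathbf 1^\perp$.

**Lemma 6.2.** *Suppose $f_1>\dots>f_N$, and no entry equals $(f_1+f_N)/2$. There is a finitely supported positive measure $\nu_0$ on $H$ such that*

$$Q_f(U)=\int F_f(Uz)\,d\nu_0(z),\qquad U\in\operatorname{End}(H),$$

*has zero gradient and positive definite Hessian at $U=I$.*

Appendix D proves the lemma. It then adds one feature coordinate whose weights decay quickly under the update, carrying the load from near $u$ to near $f^*$.

## 7 Related work

Anonymous (2027) and Tao et al. (2026) are the closest works. They describe the geometry of the loss and its gradient inside a routing cell. Our results follow the flow across cells and identify when their low-loss configurations persist.

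Han & Zhong (2025) analyze the auxiliary-loss-free bias rule of Wang et al. (2024). They prove that it moves tokens from overloaded toward underloaded experts and preserves a band around balance. Section 3.2 rests on an analogous preference, although the Switch update is nonlinear and differs between tokens. Balanced assignment was used for routing by Lewis et al. (2021), and its dual underlies the bias methods studied by Han & Zhong (2025) and Neitemeier et al. (2026). The gap $\Gamma$ comes from that formulation.

Several analyses of auxiliary losses replace $f$ by $P$ or balance $P$ directly (Chen et al., 2026; Mouzouni, 2026). Wang et al. (2026) show, for such a soft loss with small logits, that near-minimizers suppress a shared feature direction. Theorem 5.1 concerns hard loads under the detached update. Hou & Yurtsever (2026) argue from stationarity that the auxiliary loss leaves an error of order $1/\alpha$. Theorems 3.1 and 5.1 prove bounds of this order along trajectories.

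Neitemeier et al. (2026) derive the update as a straight-through estimator for squared load error. Such estimators are known to be unstable in some quantized networks (Yin et al., 2019). Theorem 6.1 shows how completely this one can fail in routing.

Three of our tools have precedents elsewhere. With fixed costs and $\beta=0$, (3) is the softmax policy-gradient flow for a bandit (Mei et al., 2020). Lemma 3.3 belongs to the theory of minimum-norm bases (Fujishige, 1980). The acyclicity argument for Lemma 5.2 is familiar from semi-discrete transport (Bansil & Kitagawa, 2022).

## 8 Conclusion

The Switch loss favors dead experts, but with independent logits its update revives them. The half-dead minimizers become sustainable when a task gradient and a z-loss act together. With shared weights, the outcome depends on the features: a sufficiently dominant direction gives balance, while general features allow any load.

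These are theorems about continuous-time gradient flow. They do not cover minibatch noise or adaptive optimizers, and Sections 5–6 keep the features fixed. The constants in Theorem 5.1 grow exponentially with the logit range, and its second part assumes that this range stays bounded. The batches in Theorem 6.1 have very unequal feature norms. The exact class of features on which the update always balances remains open.

## A Details for independent logits

### A.1 Proof of Lemma 3.3

Extend $\theta$ antisymmetrically, so that $\pi_i=1/N+\frac12\sum_j\theta_{ij}$. The projection $\pi=\pi(f)$ maximizes $\langle v,\cdot\rangle$ over $\Pi_\delta$. This holds exactly when $\theta_{ij}=\delta$ for all pairs with $v_i>v_j$.

Suppose $v_i>v_j$. Every other index $l$ has $v_l<v_i$ or $v_l>v_j$. So $\theta_{il}=\delta$ or $\theta_{jl}=-\delta$, and in either case $\theta_{il}\ge\theta_{jl}$. Therefore

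$$\pi_i-\pi_j=\theta_{ij}+\tfrac12\sum_{l\ne i,j}(\theta_{il}-\theta_{jl})\ge\delta,$$

which proves the first claim.

Put $w_i=\phi'(v_i)$. Since $w_i>w_j$ implies $v_i>v_j$, the point $\pi$ also maximizes $\langle w,\cdot\rangle$ over $\Pi_\delta$. For any $f'$, convexity of $\phi$ gives

$$\Phi(f')-\Phi(f)\ge\langle w,f'-f\rangle+\langle w,\pi(f)-\pi(f')\rangle\ge\langle w,f'-f\rangle .$$

Thus $w$ is a subgradient that depends continuously on $f$, so it is the gradient. ∎

### A.2 Finite batches

**Lemma A.1.** *If given logits on $T$ tokens admit no balanced selection, then every selection has $\|f-u\|_1\ge2/(kNT)$.*

*Proof.* The loads of selections form a compact convex set that misses $u$. Choose $w$ with distinct entries such that $\langle w,u-f\rangle>0$ on this set. Break every tie in favor of larger $w_i$, and call the resulting load $f^w$. It has entries in $(kT)^{-1}\mathbb Z$, and it maximizes $\sum_{i\in A}f_i$ for every upper level set $A$ of $w$.

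By summation by parts, some such $A$ has $\sum_{i\in A}(1/N-f_i^w)>0$. This number is a multiple of $1/(kNT)$, and every selection has at least this deficit on $A$. ∎

Let $G=0$. Since $f(t)\to u$, a balanced selection $s^*$ exists at all late times. For each token, both $s$ and $s^*$ minimize $\langle\cdot,y\rangle$ over $\mathcal S$. At almost every time, the minimum value is differentiable, and its derivative equals both $\langle s,\dot y\rangle$ and $\langle s^*,\dot y\rangle$. By (4), $\langle s-s^*,f\rangle=0$. Averaging over tokens gives $\|f-u\|^2=0$. ∎

### A.3 Sharpness of the permutohedron

Let $k=1$, $\beta=0$ and $\delta\le4/N^3$. For each $i<N$, take a token class of mass $1/N$ on which exactly experts $i$ and $i+1$ tie for first place. Add two classes of mass $1/(2N)$ with strict winners $1$ and $N$. Splitting the ties equally gives load $u$.

In class $i$, shift mass $\delta i(N-i)/2\le1/(2N)$ toward expert $i$. The load becomes the vertex $f_i=1/N+\delta(N+1-2i)/2$. Set $r=Ge_{i+1}$ on class $i$, and $r=0$ on the two added classes. Then $c_i=c_{i+1}$ on class $i$, so the ties persist. The strict inequalities also persist for a short time.

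Now negate $r$ and all the shifts for an equal time. This negates the vector field and retraces the path. Repetition gives a periodic solution, and relabeling gives every vertex. ∎

## B Convergence of the extremal construction

While the assignments persist, (4) keeps the differences $y_j-y_{j'}$ on $D$ constant. It also keeps the unselected active logits strictly below the dead ones. So the first tie with a winner $a$, if any, involves the largest dead logit.

If $|D|=1$, such a tie gives $p_a\le1/2<q$. Otherwise $\beta>0$, and Lemma 3.2 gives $Z\le\bar Z$ with $\bar Z$ independent of $\eta$. At the tie, every $j\in D$ satisfies

$$\frac1{p_j}=Zy_j\le\frac1{p_a}+\bar Z\eta\le\frac{1+\bar Z\eta}{p_a}.$$

Hence $p_a\big(1+|D|/(1+\bar Z\eta)\big)\le1$, and again $p_a<q$ if $\eta$ is small.

Just before the tie, the positive difference $y_j-y_a$ would therefore have derivative $(q-p_a)/Z>0$. It cannot reach zero, so the solution is settled.

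Each token now follows the gradient flow of the nonnegative function

$$\tfrac12(p_a-q-\lambda)^2+\alpha N\langle f,p\rangle+\beta(\log Z)^2 .$$

Thus $\int\|\dot z\|^2dt<\infty$. Since $\dot z$ is Lipschitz in time, $\dot z\to0$. Summing its coordinates gives $\beta\log Z\to0$. As $p_a\ge1/N$, we also get $c_a-\langle c,p\rangle\to0$. By (7), this says $(p_a-q)(1-p_a)\to0$.

So $p_a$ tends to $q$ or to $1$. In the second case, (4) would give $y_j-y_a\to-\infty$ for $j\in D$, which is impossible. Hence $p_a\to q$. ∎

## C Details for a dominant direction

### C.1 Proof of Lemma 5.2

Suppose $f_i>1/N>f_j$. A token can move up to $(s_i-s_j)_+$ from $i$ to $j$ without leaving $\mathcal S$, and $\mathbb E(s_i-s_j)_+\ge f_i-f_j$. We can therefore move mass until one of these two loads equals $1/N$. Repeating this reaches balance after moving total mass $\|v\|_1/2$, at a cost of at most $B$ per unit. This bounds $\Gamma$.

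Among balanced maximizers, choose $s^*$ to minimize $\mathbb E\|s-s^*\|_1$. For each token, decompose $s^*-s$ into transfers $i\to j$ from decreasing to increasing coordinates. By (2), each transfer has $\tilde z_i\ge\tilde z_j$.

Suppose the combined transfers contain a directed cycle. Undoing a small equal amount along the cycle preserves balance, does not lower the score, and moves $s^*$ closer to $s$. This contradicts the choice of $s^*$.

The combined flow is therefore acyclic. It decomposes into simple paths of total weight $\|v\|_1/2$. Each path enters and leaves an expert at most once, so $\mathbb E|s_i-s_i^*|\le\|v\|_1$. Finally, $\mathbb E|s_i-s_i^*|\le f_i+1/N=v_i+2/N$. ∎

### C.2 Proof of Theorem 5.1, part 1

Put $R'=R+1$ and $B=8\Lambda R'$. Work on the maximal initial interval on which $\operatorname{osc}z_x\le B$ and $\|\zeta_x\|_\infty\le1/2$ for all $x$. We improve both bounds, which shows that the interval is infinite. All constants depend only on $R$ and $\Lambda$.

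**The error stays small.** If $\varepsilon NC_0\le e^{-B}/2$, then (11) gives

$$\dot\Gamma\le-\tfrac12e^{-B}\|v\|^2. \tag{12}$$

Thus $\Gamma\le\Gamma(0)\le R$. If $\Gamma$ reaches zero, it stays there, and $v=0$ from then on. While $\Gamma>0$, Lemmas 5.2 and A.1 give

$$\sqrt N\,\|v\|\ge\|v\|_1\ge\frac\Gamma B+\frac1{kNT}. \tag{13}$$

Dividing (12) by $\|v\|$ and using (13),

$$\int\|v\|\,dt\le2e^B\sqrt N\int_0^B\frac{d\Gamma}{\Gamma/B+1/(kNT)}=2Be^B\sqrt N\log(1+kNT).$$

Since $\|\dot\zeta_x\|_\infty\le\varepsilon C_0\|v\|$, we obtain

$$\|\zeta_x\|_\infty\le C_1\,\varepsilon N\log(2T)\le\tfrac14, \tag{14}$$

provided the constant in the theorem is large enough.

**The bias stays bounded.** We have $\sum_ib_i=0$ and $\operatorname{osc}(\tilde z_x(0)+\zeta_x)\le R'$. In the first maximum defining $\Gamma$, test the assignment that sends every token to the top $k$ entries of $b$. This shows that their mean is at most $\Gamma+R'\le2R'$. Since $b$ sums to zero and $k\le N/2$, its decreasingly ordered entries satisfy

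$$-2R'\le b_{(k+1)}\le b_{(k)}\le2R' .$$

If $b_i>3R'$, then expert $i$ strictly beats at least $N-k$ experts on every token. Its load is then $1/k$, the largest possible, and

$$\dot b_i=-N\,\mathbb E\big[\kappa\,p_i(f_i-\langle f,p\rangle)\big]\le0 .$$

If $b_i<-3R'$, then at least $k$ experts strictly beat $i$ on every token. So $f_i=0$ and $\dot b_i\ge0$. Hence $\|b\|_\infty\le3R'$, and $\operatorname{osc}z_x\le7\Lambda R'<B$.

**Conclusion.** The estimates now hold for all time. By (12) and (13), $\Gamma$ reaches zero in finite time. After that, $f=u$, and $\dot W=0$ because $J(p)u=0$.

The final selection is balanced and maximizes $\mathbb E\langle s,\tilde z(0)+b+\zeta\rangle$. The term involving $b$ is the same for all balanced assignments. So its shortfall for the scores $\tilde z(0)$ is at most $2\max_x\|\zeta_x\|_\infty$, which (14) bounds. ∎

## D Constructing an arbitrary load

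### D.1 Proof of Lemma 6.2

A unit mass at $z$ contributes $\nabla F_f(z)z^\top$ to $\nabla Q_f(I)$. We first show that these matrices generate all of $\operatorname{End}(H)$ as a convex cone.

Otherwise there is a matrix $V\ne0$, with zero row and column sums, such that for all $z$,

$$\operatorname{Cov}_{p(z)}(f,Vz)=\sum_{i<j}p_ip_j(f_i-f_j)\big((Vz)_i-(Vz)_j\big)\le0. \tag{15}$$

Let $i<j$, and suppose $z_i$ and $z_j$ both exceed all other coordinates. Replace $z$ by $Rz$ and let $R\to\infty$. The product $p_ip_j$ dominates all others exponentially, so $(Vz)_i\le(Vz)_j$. By continuity, this also holds at $z=e_i$, at $z=e_j$, and at $z=-e_l$ for $l\ne i,j$.

For $i<l<j$, these inequalities give

$$V_{il}\le V_{ll}\le V_{jl}\le V_{il}.$$

Every column except the first and last is therefore constant, and hence zero. So $Vz=(z_1-z_N)n$ for some $n\in H$.

By (15), $\operatorname{Cov}_p(f,n)=0$ whenever $p_1=p_N$, including on the boundary of the simplex. Taking $p=(e_1+e_N)/2$ gives $n_1=n_N$. Taking $p=(e_1+e_N)/4+e_l/2$ gives

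$$\Big(f_l-\frac{f_1+f_N}2\Big)(n_l-n_1)=0 .$$

Thus $n$ is constant, so $V=0$, a contradiction. We may therefore fix a finite set $\mathcal Z\subset H$ whose gradient contributions generate the whole space as a cone.

For each $i<N$, choose a basis of $H$ from the open cone in which $z_N>z_i$ and all other coordinates are below $z_i$. For each basis vector $z$, place mass $e^{R(z_N-z_i)}/R$ at $Rz$. As $R\to\infty$, its gradient contribution tends to $(f_i-f_N)(e_i-e_N)z^\top$. Its Hessian contribution in direction $V$ is

$$R\Big[(f_i-f_N)\langle e_i-e_N,Vz\rangle^2+o(1)\|V\|^2\Big].$$

The total gradient stays bounded, while the total Hessian is at least $cR$ times the identity for some $c>0$. Cancel the gradient with nonnegative masses on $\mathcal Z$. These masses can be chosen bounded in $R$, so their Hessian contribution is bounded. For large $R$, the total Hessian is positive definite. ∎

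### D.2 Proof of Theorem 6.1

After a small perturbation and relabeling, $f^*$ satisfies the hypotheses of Lemma 6.2 and has no entry equal to $1/N$. Fix the resulting $\nu_0$, and use it to define $Q_f$ for every $f$.

Let $A=\{i:f_i^*>1/N\}$, and let $D$ be its complement. Below, $i\in A$ and $j\in D$. For small $\tau>0$, put

$$f^0=u+\tau(f^*-u),\qquad 2\gamma=\min_{i,j}(f_i^0-f_j^0),\qquad \mathcal F=\{f\in\Delta_N:\ f_i-f_j\ge\gamma\text{ for all }i,j\}.$$

Features are pairs $(z,\xi)\in H\times\mathbb R\cong\mathbb R^N$. The common component of the rows of $W$ is constant and has no effect. We therefore write the logits as $Uz+\xi w$, with $U\in\operatorname{End}(H)$ and $w\in H$. Put $\omega=Mw$, where $M\ge1$ will be large.

**Tokens that supply the gradient.** Choose $z^{ij}\in H$ whose $j$th coordinate exceeds its $i$th by one, with all other coordinates far below. As the other coordinates recede,

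$$\nabla^2F_f(z^{ij})\longrightarrow\sigma''(-1)(f_i-f_j)(e_i-e_j)(e_i-e_j)^\top$$

uniformly in $f$. Here $\sigma$ is the logistic function, and $\sigma''(-1)>0$. The vectors $e_i-e_j$ span $H$, and the function

$$K_f(U,\omega)=\sum_{i,j}\big[F_f(Uz^{ij}+\omega)+F_f(Uz^{ij}-\omega)\big]$$

is even in $\omega$. Hence there are $c>0$ and a box $\mathcal B=\{\|U-I\|\le\rho,\ \|\omega\|\le\rho'\}$ on which

$$\langle\omega,\nabla_\omega K_f\rangle\ge c\|\omega\|^2\quad(f\in\mathcal F),\qquad \langle U-I,\nabla Q_{f^*}(U)\rangle\ge c\|U-I\|^2. \tag{16}$$

Let $\nu$ consist of $\nu_0$, placed at $\xi=0$, together with mass $1/M$ at each $(z^{ij},\pm M)$. Its total mass $|\nu|$ is bounded independently of $M$.

**Tokens that carry the load.** Choose $\eta>0$ and $\omega^0\in H$ with $\omega_j^0-\omega_i^0=4\eta$ for all $i,j$, and with $\|\omega^0\|<\rho'/2$. Choose $\hat z^{ij}\in H$ whose $i$th coordinate exceeds its $j$th by $2\eta$, with all other coordinates far below. Choose $m_{ij}\ge0$ such that

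$$\sum_jm_{ij}=f_i^*-f_i^0,\qquad \sum_im_{ij}=f_j^0-f_j^* .$$

For a scale $\lambda>0$, let the probability measure $\mu_1$ have mass $m_{ij}$ at $\lambda(\hat z^{ij},M)$, and mass $\min(f_l^0,f_l^*)$ at $\lambda(e_l-u,0)$ for each expert $l$.

Shrink $\rho$ so that the following hold in $\mathcal B$:

- The token $\lambda(e_l-u,0)$ selects $l$.
- The token $\lambda(\hat z^{ij},M)$ selects only from $\{i,j\}$.
- That token selects $j$ when $\omega$ is near $\omega^0$, and selects $i$ when $\|\omega\|\le\eta/2$.

These conditions do not depend on $\lambda$ or $M$. The load of $\mu_1$ is $f^0$ near $\omega^0$ and $f^*$ when $\|\omega\|\le\eta/2$. Throughout $\mathcal B$, it satisfies $f_i-f_j\ge2\gamma$.

**The flow.** Use the token distribution $\theta\nu+(1-\theta|\nu|)\mu_1$, with $\theta$ small and $\lambda=\theta/M^2$. Its load differs from that of $\mu_1$ by $O(\theta)$, so it lies in $\mathcal F$ throughout $\mathcal B$. After rescaling time by $\alpha N\theta$, (9) becomes

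$$\dot U=-\nabla Q_f(U)+O(1/M),\qquad \dot\omega=-M\nabla_\omega K_f+O(1),$$

with constants independent of $\theta$ and $M$.

Start with $\|U-I\|<\rho/2$ and $\omega$ near $\omega^0$, so that $f(0)=f^0+O(\theta)$. By (16),

$$\frac d{dt}\|\omega\|\le-cM\|\omega\|+C .$$

For large $M$, the vector $\omega$ stays in its ball, reaches $\|\omega\|\le\eta/2$ in time $O(1/M)$, and remains there. During that time $U$ moves by $O(1/M)$. Afterwards $f=f^*+O(\theta)$, so

$$\frac d{dt}\|U-I\|\le-c\|U-I\|+C(\theta+1/M).$$

For small $\theta$ and large $M$, the solution never leaves $\mathcal B$, and its load stays within $O(\theta)$ of $f^*$.

Tokens from $\mu_1$ have logits of size $O(\lambda)$. Hence $P=u+O(\theta)$ and $L_{\rm sw}=1+O(\theta)$ at all times.

Finally, a sufficiently small change in the token masses is absorbed by the error terms. We may therefore take the masses rational, and repeat tokens to obtain a finite batch. ∎
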